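# Universal quantum bounds for instrumental inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental inequalities test the causal assumptions behind an instrumental variable, and their bounds depend on whether the latent common cause is classical, quantum or merely no-signalling. Quantum bounds have so far been obtained case by case. Here we bound the quantum set for any number of instrument values, any number of outcomes and any Hilbert space dimension. For a binary treatment we find two optimal constants. Every no-signalling distribution is within total variation distance $1/2-1/\pi$ of a quantum one, and every quantum distribution is within $(\sqrt2-1)/4$ of a classical one. Optimality of the first constant follows from a new trace-norm inequality for random signs. For arbitrary treatments, the Lovász number of the exclusivity graph overestimates the quantum bound by a factor of at most $9\pi^2/64\approx1.39$, and no algorithm, however slow, can guarantee a factor below $5/4$.

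## 1 INTRODUCTION

An instrumental variable makes it possible to bound the effect of a treatment on an outcome when the two share an unobserved cause. The assumptions this requires can be tested through the inequalities of Pearl [1] and Bonet [2]. For a classical latent cause the compatible distributions are now well understood [3, 4], although exponentially many inequalities are needed even for a binary treatment [5].

Much less is known for a quantum latent cause. Pearl's inequalities remain valid [6], while Bonet's can be violated [7, 8]. Poderini, Chaves, Agresti, Carvacho and Sciarrino [9] proposed a general method based on exclusivity graphs [10], in which the Lovász number bounds the quantum value of an inequality from above. Their work leaves two questions. The first is how accurate this bound is, and whether another method could do much better. The second concerns large cardinalities. They identified an instrumental inequality with the same graph as the CHSH inequality, but found no counterpart of its many-outcome generalizations. It was therefore unclear whether more outcomes move the classical, quantum and no-signalling sets further apart.

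This paper answers the second question exactly for binary treatments. More outcomes do not widen the gap between classical and quantum correlations. They do widen the gap between quantum and no-signalling correlations, up to the limit $1/2-1/\pi$. For the first question, we show that the worst-case error of the Lovász bound is a factor between $5/4$ and $9\pi^2/64$, and that the lower limit applies to every computable bound.

Sections 2 and 3 introduce the three sets of correlations and the graph bounds. Section 4 states the results and gives the main constructions. The longer proofs are in the supplemental material.

## 2 CLASSICAL, QUANTUM AND NO-SIGNALLING COMMON CAUSES

The instrument $X$, the treatment $A$ and the outcome $B$ take $l$, $m$ and $n$ values. The classical set $\mathcal C$ consists of the distributions
$$p(ab|x)=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|a,\lambda).$$

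In a quantum model, Alice and Bob share a finite-dimensional state. Alice performs a measurement chosen by $x$ and obtains $a$. Bob performs a measurement chosen by $a$ and obtains $b$. We write the state in Schmidt form $\psi=\sum_i\sqrt{\lambda_i}\,|ii\rangle$, allowing zero coefficients, and put $\rho=\mathrm{diag}(\lambda_i)$. Then
$$p(ab|x)=\langle\psi|(M^x_a)^T\otimes N^a_b|\psi\rangle=\langle M^x_a,N^a_b\rangle_\rho,\qquad \langle M,N\rangle_\rho:=\mathrm{tr}(M\rho^{1/2}N\rho^{1/2}),$$
where $\{M^x_a\}_a$ and $\{N^a_b\}_b$ are POVMs. By Naimark's theorem they may be taken projective. On Hermitian matrices, the form $\langle\cdot,\cdot\rangle_\rho$ is symmetric and satisfies $0\le\langle N,N\rangle_\rho\le\mathrm{tr}(\rho N^2)$. The distribution of $B$ under an intervention on $A$ is $p(b|\mathrm{do}(a))=\mathrm{tr}(\rho N^a_b)$. We denote by $\mathcal Q$ the closure of the set of quantum distributions. It is convex, so shared randomness may be used freely.

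Pearl's inequalities read $\sum_b\max_xp(ab|x)\le1$ for all $a$. Equivalently, there are distributions $q(\cdot|a)$ with
$$p(ab|x)\le q(b|a)\quad\text{for all }a,b,x.\tag{1}$$
Let $\mathcal P$ be the set they define. It contains every distribution obtained from a no-signalling box by using Alice's output as Bob's input [6, 8]. Conversely, given (1), define a box with Bob's input $y$ by $p(yb|x,y)=p(yb|x)$ and
$$p(ab|x,y)=p(a|x)\,\frac{q(b|y)-p(yb|x)}{1-p(A=y|x)}\qquad(a\ne y),$$
with $0/0=0$. Its marginals are $p(a|x)$ and $q(b|y)$. Hence $\mathcal P$ is exactly the no-signalling set, and $\mathcal C\subseteq\mathcal Q\subseteq\mathcal P$.

We compare these sets in total variation distance,
$$\mathrm{dist}(p,\mathcal S)=\min_{p'\in\mathcal S}\max_x\frac12\sum_{a,b}|p(ab|x)-p'(ab|x)|.$$

## 3 THE BOUNDS GIVEN BY THE EXCLUSIVITY GRAPH

The exclusivity graph of [9] has one vertex for each event $ab|x$. Two distinct events are adjacent if $x=x'$, or if $a=a'$ and $b\ne b'$. For weights $w\ge0$, consider the expression
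$$w\cdot p=\sum_{a,b,x}w_{abx}\,p(ab|x),$$
and let $\beta(w)$ be its maximum over $\mathcal Q$. By [9, 10],
$$\alpha(w)\le\beta(w)\le\theta(w)\le\alpha^*(w).\tag{2}$$
Here $\alpha$ is the weighted independence number, which equals the classical maximum, $\theta$ is the Lovász number, and $\alpha^*$ is the fractional packing number.

A clique consists either of events with a common $x$, or of events with a common $a$ and distinct values of $b$. The clique constraints are therefore subnormalization and Pearl's inequalities. A subnormalized solution of (1) can be increased to a normalized one, so $\alpha^*(w)$ is the maximum of $w\cdot p$ over $\mathcal P$.

We call $w$ a *game* if $w\cdot p$ is the probability of a winning condition on $(a,b,x)$ when $x$ is drawn from a fixed distribution. The difference between the values of two distributions in a game is a lower bound on their distance. The CHSH-type inequality of [9], with $(l,m,n)=(4,2,2)$, is the game
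$$\frac14\sum_{s,t\in\{0,1\}}\big[p(0s|st)+p(1t|st)\big].\tag{3}$$
Its classical, quantum and no-signalling values are $3/4$, $(2+\sqrt2)/4$ and $1$. The quantum value is attained when Bob measures two anticommuting observables on half of a maximally entangled pair of qubits.

For a binary treatment we will use the following identity. Given sets $S,T$ of outcomes, put
$$O_0=2\sum_{b\in S}N^0_b-1,\qquad O_1=2\sum_{b\in T}N^1_b-1,\qquad M=M^x_0-M^x_1.$$
Writing $p(a,S|x)=\sum_{b\in S}p(ab|x)$, we have
$$p(0,S|x)+p(1,T|x)=\frac12+\frac14\mathrm{tr}\,\rho(O_0+O_1)+\frac14\langle M,O_0-O_1\rangle_\rho.\tag{4}$$

## 4 QUANTUM BOUNDS FOR ALL CARDINALITIES

### 4.1 BINARY TREATMENT: QUANTUM VERSUS NO-SIGNALLING

Let the instrument range over all pairs $(S,T)$ of subsets of $\{1,\dots,n\}$, and consider the game
$$I_n(p)=4^{-n}\sum_{S,T}\big[p(0,S|S,T)+p(1,T|S,T)\big].$$

**Theorem 1.** *Let $m=2$.*

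*(a) For all $l$, $n$ and $w\ge0$,*
$$\beta(w)\ge\Big(\frac12+\frac1\pi\Big)\alpha^*(w).$$
*Moreover, $\mathrm{dist}(p,\mathcal Q)\le\frac12-\frac1\pi$ for every $p\in\mathcal P$.*

*(b) For every $n$, all quantum distributions satisfy*
$$I_n(p)\le\frac12+\frac1\pi,\tag{5}$$
*whereas some $p\in\mathcal P$ has $I_n(p)\ge1-1/\sqrt{8n}$. Hence both constants in (a) are optimal.*

For $n>100$, the margin in (b) exceeds the margin $(2-\sqrt2)/4$ by which a Popescu–Rohrlich box beats quantum theory in (3).

Part (a) rests on a model in which Bob measures in independent random bases. It is a quantum version of randomized rounding, which was used for satisfiability in [11] and for comparing no-signalling and classical channel codes in [12]. Rounding by free probability appears, for other problems, in [13]. We describe the model for any $m$, since it is needed again in Section 4.3.

Choose a rational solution $(p,q)$ of (1) with $w\cdot p=\alpha^*(w)$. Let $d$ be a multiple of all its denominators, let $\rho=1/d$, and write $\tau=\mathrm{tr}/d$. For each $a$, draw an independent Haar-random ordered basis of $\mathbb C^d$. Bob measures in this basis, with a fixed group of $d\,q(b|a)$ positions assigned to the outcome $b$.

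Now fix $x$. Let $R_{ab}\le N^a_b$ project onto the first $d\,p(ab|x)$ vectors of that group, and put $R_a=\sum_bR_{ab}$. The $R_a$ project onto independent uniformly random subspaces, of relative dimensions $r_a=p(a|x)$. Treatments with $r_a=0$ are ignored.

Suppose that Alice's POVM $\{M_a\}$ depends on the bases only through the $R_a$. Given these projectors, the selected vectors form a uniformly random basis of each range. Therefore
$$\mathbb E\,\tau(M_aN^a_b)\ge\mathbb E\,\tau(M_aR_{ab})=\frac{p(ab|x)}{r_a}\,\mathbb E\,\tau(M_aR_a).$$
Put $w_a=\sum_bw_{abx}\,p(ab|x)/r_a$. To prove $\beta(w)\ge c\,\alpha^*(w)$, it is enough to find, for each $x$, such POVMs with
$$\liminf_{d\to\infty}\ \mathbb E\sum_aw_a\,\tau(M_aR_a)\ \ge\ c\sum_aw_ar_a.\tag{6}$$
Supplement A proves (6) for $m=2$ and $c=1/2+1/\pi$.

The distance bound follows by separation. The vectors that lie coordinatewise below some element of $\mathcal Q$ form a closed convex set, and any functional bounded above on this set is nonnegative. Since $c\,w\cdot p\le\beta(w)$ for all $w\ge0$ and $p\in\mathcal P$, the set contains $cp$. Thus some $p'\in\mathcal Q$ satisfies $p'\ge cp$, and its distance from $p$ is at most $1-c$.

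Part (b) says that no choice of state and measurements improves on random bases. It follows from the next inequality, proved in Supplement B.

**Lemma 1.** *Let $P_1,\dots,P_n$ be projectors that sum to the identity, and let $O=\sum_bs_bP_b$ with independent uniform signs $s_b$. For every fixed Hermitian $O'$ with $\|O'\|\le1$ and every $\rho\ge0$,*
$$\mathbb E\,\big\|\rho^{1/2}(O+O')\rho^{1/2}\big\|_1\le\frac4\pi\,\mathrm{tr}\,\rho.$$

The Cauchy–Schwarz inequality alone gives the constant $\sqrt2$, which corresponds to Tsirelson's bound.

To deduce (5), take Bob's measurements projective and average (4) over $S$ and $T$. The second term has mean zero. The third is at most $\frac14\|\rho^{1/2}(O_0-O_1)\rho^{1/2}\|_1$. For each fixed $T$, Lemma 1 bounds its mean over $S$ by $1/\pi$.

For the no-signalling value, take $q(b|a)=1/n$. Then (1) allows the winning probability $\min\{1,(|S|+|T|)/n\}$. The variable $|S|+|T|$ is symmetric about $n$ and has variance $n/2$. The mean loss is therefore at most $\frac1{2n}\sqrt{n/2}=1/\sqrt{8n}$. This proves (b).

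### 4.2 BINARY TREATMENT: CLASSICAL VERSUS QUANTUM

The other gap reaches its maximum with two outcomes and a pair of qubits.

**Theorem 2.** *Let $m=2$. For every quantum model, with any $l$, $n$ and dimension, there is a classical model with the same interventional distributions $p(b|\mathrm{do}(a))$ whose observed distribution is within distance $(\sqrt2-1)/4$. In particular, every game satisfies*
$$\beta(w)-\alpha(w)\le\frac{\sqrt2-1}4,$$
*with equality for the game (3).*

The classical model is explicit. Take Bob's measurements projective. The latent variable is a pair of potential outcomes $(b_0,b_1)$ with law
$$\mu(b_0,b_1)=\kappa\,\langle N^0_{b_0},N^1_{b_1}\rangle_\rho+(1-\kappa)\,\mathrm{tr}(\rho N^0_{b_0})\,\mathrm{tr}(\rho N^1_{b_1}),\qquad\kappa=\frac1{\sqrt2},\tag{7}$$
and the outcome is $B=b_A$. The first term is the joint law given by the standard pretty good measurement, and the second makes the potential outcomes independent. Both laws have the required marginals. Supplement C shows that the treatment can be chosen from $x$ and $(b_0,b_1)$ with the stated accuracy.

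### 4.3 ARBITRARY TREATMENTS AND THE ACCURACY OF THE LOVÁSZ BOUND

**Theorem 3.** *(a) For all $l,m,n$ and all $w\ge0$,*
$$\beta(w)\le\theta(w)\le\alpha^*(w)\le\frac{9\pi^2}{64}\,\beta(w).$$

*(b) For every $\varepsilon\in(0,1/5)$, no algorithm distinguishes instrumental games with $\beta(w)=1$ from those with $\beta(w)\le4/5+\varepsilon$.*

To prove (a), we establish (6) with $c=(8/3\pi)^2$. This constant and the use of the polar decomposition are known from the discrimination of random pure states [14] and from the little Grothendieck problem over the unitary group [15].

Let $G$ be a $d\times d$ matrix of independent complex Gaussian entries of variance $1/d$. Split its columns $g_j$ into blocks of sizes $dr_a$. The spans of these blocks have the same joint law as the ranges of the $R_a$, so Alice can sample $G$ conditionally on the two being equal. Write $G=U|G|$, and let $M_a$ project onto the columns $u_j$ of $U$ in block $a$. For $j$ in that block,
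$$\mathbb E\|R_au_j\|^2\ge\mathbb E\frac{|\langle u_j,g_j\rangle|^2}{\|g_j\|^2}\ge\frac{(\mathbb E\,|G|_{jj})^2}{\mathbb E\|g_j\|^2}=(\mathbb E\,\tau|G|)^2.$$
The second step is Cauchy–Schwarz, and the last uses the symmetry between columns. Hence $\mathbb E\,\tau(M_aR_a)\ge r_a(\mathbb E\,\tau|G|)^2$. By the quarter-circle law,
$$\mathbb E\,\tau|G|\to\frac1\pi\int_0^2s\sqrt{4-s^2}\,ds=\frac8{3\pi}.$$
Together with (2), this proves (a).

Part (b) is proved in Supplement D. It starts from $\mathrm{MIP}^*=\mathrm{RE}$ [16] and uses a reduction in the spirit of Feige's for maximum coverage [17]. Constant-gap undecidability is known for several classes of Bell games [18, 19]. The additional difficulty here is that Alice chooses Bob's setting, and can use it to send him information.

The number $\theta(w)$ is computable to any precision, so Theorem 3 gives
$$\frac54\le\sup\frac{\theta(w)}{\beta(w)}\le\frac{9\pi^2}{64},$$
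where the supremum runs over all cardinalities and all nonzero $w\ge0$. The lower bound also holds for the limit of the semidefinite hierarchy [20] used in [9] to refine $\theta$. Otherwise, for small $\varepsilon$, one could decide the problem in (b) by running two searches in parallel: one for a level of the hierarchy with value below $1$, and one for a quantum model with value above $4/5+\varepsilon$.

## 5 DISCUSSION

For a binary treatment, the largest distances between consecutive sets in $\mathcal C\subseteq\mathcal Q\subseteq\mathcal P$ are now known exactly. The CHSH-type inequality singled out in [9] gives the largest possible quantum violation in total variation, whatever the numbers of instrument values and outcomes. It does not give the largest separation between quantum and no-signalling causes. That separation is approached by the inequalities (5), for which independent random bases are asymptotically optimal.

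For general treatments, the exclusivity graph gives the quantum bound within a fixed factor, and no computable bound can reduce that factor below $5/4$. We have not determined the optimal factor in this case. It remains open whether $9\pi^2/64$ is sharp, and whether any computable bound has a strictly better worst case than the linear program given by Pearl's inequalities.

### References

[1] J. Pearl, On the testability of causal models with latent and instrumental variables, UAI (1995).

[2] B. Bonet, Instrumentality tests revisited, UAI (2001).

[3] D. Kédagni and I. Mourifié, Generalized instrumental inequalities: testing the instrumental variable independence assumption, Biometrika 107 (2020).

[4] Y. Song, F. R. Guo, K. C. G. Chan and T. S. Richardson, The categorical instrumental variable model, arXiv:2405.09510.

[5] A. Boushehrian, M. R. Badri, S. Akbari and N. Kiyavash, Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models, arXiv:2604.12802.

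[6] J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on correlations from generalized Bayesian networks, New J. Phys. 16 (2014).

[7] R. Chaves et al., Quantum violation of an instrumental test, Nature Physics 14 (2018).

[8] T. Van Himbeeck et al., Quantum violations in the instrumental scenario and their relations to the Bell scenario, Quantum 3 (2019).

[9] D. Poderini, R. Chaves, I. Agresti, G. Carvacho and F. Sciarrino, Exclusivity graph approach to instrumental inequalities, UAI (2019), arXiv:1909.09120.

[10] A. Cabello, S. Severini and A. Winter, Graph-theoretic approach to quantum correlations, Phys. Rev. Lett. 112 (2014).

[11] M. X. Goemans and D. P. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, SIAM J. Discrete Math. 7 (1994).

[12] S. Barman and O. Fawzi, Algorithmic aspects of optimal channel coding, arXiv:1508.04095.

[13] E. Culf, H. Mousavi and T. Spirig, Approximation algorithms for noncommutative CSPs, FOCS (2024).

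[14] A. Montanaro, On the distinguishability of random quantum states, Commun. Math. Phys. 273 (2007).

[15] A. S. Bandeira, C. Kennedy and A. Singer, Approximating the little Grothendieck problem over the orthogonal and unitary groups, Math. Program. 160 (2016).

[16] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, MIP\*=RE, arXiv:2001.04383.

[17] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998).

[18] A. Taller and T. Vidick, Approximating the quantum value of an LCS game is RE-hard, arXiv:2507.22444.

[19] R. Cleve, E. Culf and A. Taller, XOR games at full tilt: the hardness of binary nonlocal games, arXiv:2607.06876.

[20] M. Navascués, S. Pironio and A. Acín, A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations, New J. Phys. 10 (2008).

[21] K. W. Wachter, The limiting empirical measure of multiple discriminant ratios, Ann. Statist. 8 (1980).

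[22] B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, Probab. Theory Relat. Fields 133 (2005).

[23] C. A. Coulson, On the calculation of the energy in unsaturated hydrocarbon molecules, Proc. Cambridge Philos. Soc. 36 (1940).

[24] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families I and II, Ann. of Math. 182 (2015).

[25] I. Dinur, D. Steurer and T. Vidick, A parallel repetition theorem for entangled projection games, Comput. Complexity 24 (2015).

## SUPPLEMENTAL MATERIAL

### A. Two random bases achieve the factor $1/2+1/\pi$

We prove (6) for $m=2$. The case $w_0=w_1=0$ is trivial. Otherwise, after relabelling and rescaling, write
$$r_0=\frac{1+\delta}2,\quad r_1=\frac{1-\delta}2,\quad w_0=1+\eta,\quad w_1=1-\eta,$$
with $0\le\delta\le1$ and $|\eta|\le1$. Then $w_0r_0+w_1r_1=1+\eta\delta$. Let $M_0$ project onto the positive part of $w_0R_0-w_1R_1$, and let $M_1=1-M_0$. This gives
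$$\sum_aw_a\tau(M_aR_a)=\tfrac12\big(1+\eta\delta+\tau|w_0R_0-w_1R_1|\big).$$
It remains to show that
$$\liminf_{d\to\infty}\mathbb E\,\tau|w_0R_0-w_1R_1|\ge\frac2\pi(1+\eta\delta).\tag{8}$$

By Jordan's lemma, $\mathbb C^d$ almost surely splits into a subspace of dimension $d\delta$, on which $R_0=1$ and $R_1=0$, and $dr_1$ planes. On the $j$-th plane the two projectors have rank one and squared overlap $t_j$. There, the trace norm of $w_0R_0-w_1R_1$ is
$$2\sqrt{\eta^2+(1-\eta^2)(1-t_j)}\ \ge\ 2\eta^2+2(1-\eta^2)\sqrt{1-t_j},$$
by concavity of the square root. Summing over the decomposition,
$$\tau|w_0R_0-w_1R_1|\ge\eta\delta+\eta^2+(1-\eta^2)D,\qquad D=\delta+\frac2d\sum_j\sqrt{1-t_j}.$$

Wachter's law [21, 22] states that the counting measure of the $t_j$, divided by $d$, converges weakly in expectation to the density
$$\frac{\sqrt{(1-t)(t-\delta^2)}}{2\pi t(1-t)}\quad\text{on }[\delta^2,1].$$
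Hence
$$\lim_{d\to\infty}\mathbb ED=\delta+\frac1\pi\int_{\delta^2}^1\frac{\sqrt{t-\delta^2}}t\,dt=\frac2\pi\Big(\sqrt{1-\delta^2}+\delta\arcsin\delta\Big)\ge\frac2\pi+\frac{\delta^2}\pi.$$
The last step holds because the derivative of the bracket is $\arcsin\delta\ge\delta$.

The left side of (8) minus the right side is therefore at least
$$\Big(1-\frac2\pi\Big)(\eta\delta+\eta^2)+\frac{(1-\eta^2)\delta^2}\pi\ \ge\ \frac12\Big(1-\frac2\pi\Big)\Big[(\delta+\eta)^2+\eta^2(1-\delta^2)\Big]\ \ge\ 0,$$
where we used $1/\pi\ge\frac12(1-2/\pi)$. ∎

### B. No quantum strategy exceeds the constant $4/\pi$

We prove Lemma 1. The proof writes the trace norm as an integral of log-determinants, by Coulson's formula [23]. It then averages determinants one sign at a time, an idea familiar from the method of interlacing polynomials [24].

By continuity we may assume $\rho>0$. Let $d$ be the dimension and put
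$$f(y)=\frac{y+\sqrt{y^2+4}}2.$$
The main claim is that, for every positive definite $Y$,
$$\mathbb E\log|\det(O+O'+iY)|\le\log\det f(Y).\tag{9}$$

Let $\Pi=(1+O)/2$, a random projector. For a matrix $H$, let $H_\Pi$ be its compression to the range of $\Pi$. An empty determinant equals $1$.

**Step 1: random compressions of a positive matrix.** We show that, for $H>0$,
$$\mathbb E\log\det H_\Pi\le\log\det\frac{1+H}2.\tag{10}$$
For $\xi\in[0,1]^n$ put $D=\sum_b\xi_bP_b$ and
$$\varphi(\xi)=\det\big(1+(H-1)D\big)=\det\big(1-D+D^{1/2}HD^{1/2}\big)>0.$$
The matrix
$$K=\big(1+(H-1)D\big)^{-1}(H-1)=(H-1)\big(1+D(H-1)\big)^{-1}$$
is Hermitian. It follows that
$$\frac{\partial^2\log\varphi}{\partial\xi_b^2}=-\mathrm{tr}(KP_bKP_b)=-\|P_bKP_b\|_2^2\le0.$$
At $\xi_b=(1+s_b)/2$ we have $\varphi(\xi)=\det H_\Pi$. Applying Jensen's inequality to each independent coordinate in turn gives (10).

**Step 2: reduction to positive matrices.** Put $Z=O'+iY$. Since $Y>0$, both $Z+1$ and $Z-1$ are invertible. Let $W=(Z-1)^{-1}(Z+1)$. Then
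$$O+Z=(Z-1)(W\Pi+1-\Pi),\qquad\text{so}\qquad\det(O+Z)=\det(Z-1)\det W_\Pi.$$
Write $W=V|W|$ with $V$ unitary, and let $J$ be an isometry onto the range of $\Pi$. Then $W_\Pi=(|W|^{1/2}V^\dagger J)^\dagger(|W|^{1/2}J)$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\det W_\Pi|^2\le\det\big(|W^\dagger|_\Pi\big)\,\det\big(|W|_\Pi\big).$$
The matrices $|W|$ and $|W^\dagger|=WV^\dagger$ are positive definite, have the same spectrum, and do not depend on the signs. Applying (10) to both, and putting $U=V^\dagger$, we obtain
$$\mathbb E\log|\det(O+Z)|\le\log\Big|\det(Z-1)\det\frac{1+WU}2\Big|=\log\Big|\det\frac{Z-1+(Z+1)U}2\Big|.\tag{11}$$

**Step 3: a bound valid for every unitary.** We show that the modulus of the last determinant is at most $\det f(Y)$ for every unitary $U$. By density it suffices to take $U=(1+iL)(1-iL)^{-1}$ with $L$ Hermitian. The modulus then equals
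$$\frac{|\det(O'+i(Y+L))|}{\det(1+L^2)^{1/2}}.$$
If $e$ is a unit eigenvector of $Y+L$ with eigenvalue $k$, then
$$\|(O'+i(Y+L))e\|^2=\|O'e\|^2+k^2\le1+k^2.$$
By Hadamard's inequality in this eigenbasis, the quotient is at most
$$\frac{\det(1+(Y+L)^2)^{1/2}}{\det(1+L^2)^{1/2}}.$$
This is the factor by which the shear $\begin{pmatrix}1&0\\Y&1\end{pmatrix}$ multiplies $d$-dimensional volume on the column space of $\begin{pmatrix}1\\L\end{pmatrix}$. It is at most the product of the $d$ largest singular values of the shear.

In an eigenbasis of $Y$, the shear is a direct sum of blocks $\begin{pmatrix}1&0\\y&1\end{pmatrix}$, with singular values $f(y)\ge1$ and $1/f(y)$. The product is therefore $\det f(Y)$. Together with (11), this proves (9).

**Step 4: integration.** Since $\int_0^\infty\log(1+t^2/z^2)\,dz=\pi|t|$, every Hermitian $T$ satisfies
$$\|T\|_1=\frac2\pi\int_0^\infty\log\Big|\det\Big(1+\frac T{iz}\Big)\Big|\,dz,$$
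and the integrand is nonnegative. For $T=\rho^{1/2}(O+O')\rho^{1/2}$ and $Y=z\rho^{-1}$, the modulus of the determinant is $|\det(O+O'+iY)|/\det Y$. Take expectations, apply (9), and substitute $z=\lambda y$ for each eigenvalue $\lambda$ of $\rho$. This gives
$$\mathbb E\|T\|_1\le\frac2\pi\,\mathrm{tr}\rho\int_0^\infty\log\frac{f(y)}y\,dy.$$
With $y=2\sinh u$ we have $f(y)=e^u$, and the integral becomes
$$\int_0^\infty-\log(1-e^{-2u})\,2\cosh u\,du=\sum_{k\ge1}\frac4{4k^2-1}=2.$$
This proves Lemma 1 and completes the proof of Theorem 1. ∎

### C. With a binary treatment, no violation is larger than that of CHSH

We prove Theorem 2. Fix $x$. The distributions of $(A,b_A)$ obtained by choosing $A$ as a random function of $(b_0,b_1)\sim\mu$ form a compact convex set. By the minimax theorem, the total variation distance from $p(\cdot|x)$ to this set equals
$$\max_{0\le h\le1}\Big[\sum_{a,b}h(a,b)\,p(ab|x)-\mathbb E_\mu\max\{h(0,b_0),h(1,b_1)\}\Big].$$
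Both terms are integrals over the level sets of $h$. It therefore suffices to prove, for all $S$ and $T$,
$$p(0,S|x)+p(1,T|x)-\mu(b_0\in S\text{ or }b_1\in T)\le\frac{\sqrt2-1}4.\tag{12}$$

We use the notation of (4), where now $O_0^2=O_1^2=1$. Since (4) is affine in the Hermitian contraction $M$, we may assume $M^2=1$. Put $O_\pm=(O_0\pm O_1)/2$. These two operators anticommute, and $O_+^2+O_-^2=1$. Define
$$u=\langle M,O_-\rangle_\rho,\qquad v=\mathrm{tr}(\rho O_+),\qquad y=\mathrm{tr}(\rho O_-^2).$$
By (4), the first two terms of (12) sum to $(1+v+u)/2$. By (7), the subtracted probability is $(3+2v-\gamma)/4$, where
$$\gamma=\kappa\langle O_0,O_1\rangle_\rho+(1-\kappa)\,\mathrm{tr}(\rho O_0)\,\mathrm{tr}(\rho O_1).$$
Thus (12) is equivalent to $2u+\gamma\le\sqrt2$.

Cauchy–Schwarz gives $u^2\le\langle O_-,O_-\rangle_\rho$. Hence
$$\langle O_0,O_1\rangle_\rho=\langle O_+,O_+\rangle_\rho-\langle O_-,O_-\rangle_\rho\le1-y-u^2.$$
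Also $\mathrm{tr}(\rho O_0)\,\mathrm{tr}(\rho O_1)\le v^2$. Using $\kappa=1/\sqrt2$, we get
$$2u+\gamma\le\sqrt2-\sqrt2\,(\kappa-u)^2+\zeta,\qquad\zeta=(1-\kappa)v^2-\kappa(y-u^2).\tag{13}$$

The observables $M^T\otimes O_-$ and $1\otimes O_+$ anticommute. Their covariance matrix in the state $\psi$ is therefore
$$\begin{pmatrix}y-u^2&-uv\\-uv&1-y-v^2\end{pmatrix}\ge0.$$
It follows that $u^2\le y$ and $yv^2\le(1-y)(y-u^2)$.

If $y=0$, then $u=0$ and $2u+\gamma\le1$. If $y>0$, then
$$\zeta\le\Big(1-\frac{u^2}y\Big)(1-\kappa-y).$$
For $y\ge1-\kappa$ this is nonpositive. For $y<1-\kappa$ we have $|u|<\sqrt{1-\kappa}<\kappa$, and the arithmetic–geometric mean inequality gives
$$\zeta\le\big(\sqrt{1-\kappa}-|u|\big)^2\le(\kappa-u)^2.$$
In both cases (13) yields $2u+\gamma\le\sqrt2$. Since $\mu$ does not depend on $x$, the choices of treatment for the different $x$ form a single classical model. ∎

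### D. No algorithm approximates the quantum bound within a factor below $5/4$

We prove Theorem 3(b).

In a *projection game*, two players who cannot communicate receive questions $(c,y)$ drawn from a rational distribution. They answer $\ell\in\{1,\dots,L\}$ and $b$ respectively, and win if $\pi_{cy}(b)=\ell$, for given maps $\pi_{cy}$. We use the following known result.

> For every $\delta\in(0,1)$, no algorithm distinguishes projection games of finite-dimensional entangled value $1$ from those of entangled value at most $\delta$.

It follows from [16] by oracularization and the parallel repetition theorem of [25]. These steps are collected in [18, Section 2.5]. Lemma 2.8 there ensures that every question $y$ has a valid answer. Reading each invalid answer as a fixed valid one then makes the maps $\pi_{cy}$ total without changing the value.

We first prove a bound for independent random effects.

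**Lemma 2.** *Let $N_1,\dots,N_L$ be independent random operators on $\mathcal H$ with $0\le N_\ell\le1$. Suppose their means $\bar N_\ell$ sum to the identity, and put $\Delta=\sum_\ell\bar N_\ell^2$. Let $M_\ell\ge0$ with $\sum_\ell M_\ell\le1$ be random operators on another space, which may depend on all the $N_\ell$. For every fixed bipartite vector $\phi$ with reduced operator $\sigma$ on $\mathcal H$,*
$$\mathbb E\sum_\ell\langle\phi|M_\ell\otimes N_\ell|\phi\rangle\le\frac45\,\mathrm{tr}\,\sigma+\frac25\,\mathrm{tr}(\sigma\Delta).$$

*Proof.* Add one orthogonal copy $\mathcal H_\ell$ of $\mathcal H$ for each $\ell$. Define the projector
$$P_\ell=\begin{pmatrix}N_\ell&\sqrt{N_\ell-N_\ell^2}\\\sqrt{N_\ell-N_\ell^2}&1-N_\ell\end{pmatrix}$$
on $\mathcal H\oplus\mathcal H_\ell$, extended by zero. Let $S=\sum_\ell P_\ell$. The function $g(s)=2s/(1+s)$ is operator monotone, so $P_\ell=g(P_\ell)\le g(S)$. The sum in the lemma is therefore at most $\mathrm{tr}(\sigma g(S))$. For $s\ge0$,
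$$g(s)\le g(s)+\frac{2(s^2-3s+1)^2}{25(1+s)}=\frac{2+36s-14s^2+2s^3}{25}=:h(s).$$

Put
$$T_1=\sum_\ell N_\ell,\qquad T_2=\sum_{k\ne\ell}N_kN_\ell,\qquad T_3=\sum_k(T_1-N_k)N_k(T_1-N_k).$$
For $k\neq\ell$, inserting the projector onto $\mathcal H$ between $P_k$ and $P_\ell$ does not change their product. The compressions of $S$, $S^2$ and $S^3$ to $\mathcal H$ are thus $T_1$, $T_1+T_2$ and $T_1+2T_2+T_3$. The compression of $h(S)$ is
$$\frac{2+24T_1-10T_2+2T_3}{25}.$$
By independence, $\mathbb ET_1=1$, $\mathbb ET_2=1-\Delta$, and
$$\mathbb ET_3=\sum_k(1-\bar N_k)\bar N_k(1-\bar N_k)+\sum_\ell\mathbb E\,(N_\ell-\bar N_\ell)(1-\bar N_\ell)(N_\ell-\bar N_\ell).$$
Each of the two sums is at most $\sum_\ell\bar N_\ell=1$. The expected compression of $h(S)$ is therefore at most $\frac45+\frac25\Delta$. ∎

**The reduction.** Given a projection game and an integer $K$, define an instrumental game as follows.

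- A treatment is a pair $a=(y,t)$ with $t\in\{1,\dots,K\}$. An outcome is an answer $b$.
- The instrument is $x=(c,a_1,\dots,a_L)$. The question $c$ has its marginal law. Given $c$, the pairs $a_\ell=(y_\ell,t_\ell)$ are independent, with $y_\ell$ drawn from the conditional law of $y$ and $t_\ell$ independent and uniform.
- The game is won if $a=a_\ell$ and $\pi_{cy_\ell}(b)=\ell$ for some $\ell$.

Suppose the projection game has value $1$. Alice measures as the first player on question $c$, obtains $\ell$, and outputs $a_\ell$. Bob measures as the second player on question $y_\ell$. Given $c$, Alice's result is independent of the list $(a_1,\dots,a_L)$, so this reproduces the projection game. Hence $\beta=1$.

Suppose instead that the projection game has value at most $\delta$, and fix any quantum instrumental model. Put
$$N_\ell=\sum_{b:\ \pi_{cy_\ell}(b)=\ell}N^{a_\ell}_b.$$
Put $M_\ell=M^x_{a_\ell}$ if the $a_\ell$ are all distinct, and $M_\ell=0$ otherwise. Then $T=\sum_\ell M_\ell^T\otimes N_\ell$ satisfies $0\le T\le1$, and the winning probability is at most
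$$\mathbb E\langle\psi|T|\psi\rangle+L^2/K.$$

Given $c$, the $N_\ell$ are independent. Their means $\bar N^c_\ell$ sum to the identity, because the $a_\ell$ have the same law. For every projector $\Pi$ that does not depend on $c$,
$$\mathbb E_c\sum_\ell\mathrm{tr}\,(\Pi\bar N^c_\ell\Pi)^2\le\delta\,\mathrm{tr}\,\Pi.\tag{14}$$
To see this, let the players of the projection game share a maximally entangled state on the range of $\Pi$. The first measures $\{(\Pi\bar N^c_\ell\Pi)^T\}_\ell$. The second picks $t$ at random and measures $\{\Pi N^{(y,t)}_b\Pi\}_b$. Their winning probability is the left side of (14) divided by $\mathrm{tr}\,\Pi$.

**Splitting the state.** To combine (14) with Lemma 2, we cut $\psi$ into pieces whose Schmidt coefficients are comparable. Fix an integer $R\ge2$. Sort the positive eigenvalues of $\rho$ into the bands $(R^{-j-1},R^{-j}]$, $j\ge0$. Some residue class of $j$ modulo $R$ carries total weight at most $1/R$. Delete these bands from $\psi$. This changes $\langle\psi|T|\psi\rangle$ by at most $2/\sqrt R$.

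The remaining bands form runs of at most $R-1$ consecutive bands. For the $i$-th nonempty run, in decreasing order of eigenvalues, let $\Pi_i$ be its spectral projector, $\rho_i=\Pi_i\rho$, and $\psi_i$ the corresponding part of $\psi$. Let $\rho_{>i}$ and $\psi_{>i}$ be the sums over later runs. Since runs are separated by a deleted band,
$$\|\rho_i\|\,\mathrm{tr}\,\Pi_i\le R^R\,\mathrm{tr}\rho_i,\qquad\|\rho_{>i}\|\,\mathrm{tr}\,\Pi_i\le R^{-1}\,\mathrm{tr}\rho_i.\tag{15}$$

For the cross terms, Cauchy–Schwarz gives
$$|\langle\psi_i|T|\psi_{>i}\rangle|=\Big|\sum_\ell\mathrm{tr}\big(M_\ell\rho_i^{1/2}\cdot\Pi_iN_\ell\rho_{>i}^{1/2}\big)\Big|\le(\mathrm{tr}\rho_i)^{1/2}\Big(\|\rho_{>i}\|\sum_\ell\mathrm{tr}(\Pi_iN_\ell)\Big)^{1/2},$$
where we used $\sum_\ell M_\ell^2\le1$ and $N_\ell^2\le N_\ell$. By Jensen's inequality and (15), the expectation is at most $\mathrm{tr}\rho_i/\sqrt R$. All cross terms together contribute at most $2/\sqrt R$.

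For the diagonal terms, condition on $c$ and apply Lemma 2 on the range of $\Pi_i$ to the operators $\Pi_iN_\ell\Pi_i$. Averaging over $c$, and using (14) and (15), gives
$$\mathbb E\langle\psi_i|T|\psi_i\rangle\le\Big(\frac45+R^R\delta\Big)\mathrm{tr}\rho_i.$$

Summing all contributions,
$$\beta\le\frac45+\frac4{\sqrt R}+R^R\delta+\frac{L^2}K.$$
Given $\varepsilon$, choose first $R$, then $\delta$, and finally $K$ as a function of $L$, so that the last three terms sum to at most $\varepsilon$. The reduction is computable, and Theorem 3(b) follows. ∎
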